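# SIGNAL LIMITS OF DENOISING-SCREENING FOR HIGH-DIMENSIONAL CONTAMINATED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid denoising-screening (HDS) selects observations and features together by sparse trimmed least squares. With $m$ relevant features among $p$, its sure screening guarantee requires coefficients larger than $\sqrt{m\log p/n}$. We determine how far this requirement can be lowered under the conditions of that guarantee, which include a good initial value. We let $m$, $\log p$ and the signal be powers of $n$, and ignore factors $n^{o(1)}$. When $m\log p\ll n$, we obtain three results. First, the requirement is necessary for HDS, even at its global solution. Second, the minimax threshold for procedures that retain polynomially many features is $\sqrt{\log p/n}+\sqrt{m/n}$, and a thresholded iteration attains it. Third, for independent centered features and a bounded response density, the threshold for retaining $2m$ features is $\sqrt{\log p/n}+(m/n)^{3/4}$, and an exhaustive local search attains it. The lower bounds hold for every sufficiently small trimming proportion and arbitrarily small contamination proportions.

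*Key words and phrases:* Bahadur–Kiefer rate, contaminated data, least trimmed squares, minimax lower bound, sure screening property.

## 1. Introduction

A screening procedure reduces a large collection of features to a short list that should contain all relevant ones (Fan and Lv, 2008). Its scope depends on how weak a relevant feature may be. In the clean Gaussian linear model with $m\log p\ll n$, coefficients of order $\sqrt{\log p/n}$ can be found, whatever the number $m$ of relevant features (Wainwright, 2009).

For contaminated data, Rousseeuw (1984) introduced least trimmed squares, and Alfons et al. (2013) gave a sparse version. Wang et al. (in press) proposed hybrid denoising-screening (HDS), which places $L_0$ constraints on both observations and features. Let $\log p$, $m$ and the smallest relevant coefficient have orders $n^a$, $n^{\tau_3}$ and $n^{-\tau_1}$. Their Theorem 5 gives sure screening when
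$$a+\tau_3+2\tau_1<1. \tag{1.1}$$
This condition makes the Euclidean estimation error smaller than a single coefficient. One may therefore suspect that $\tau_3$ appears only because of the method of proof.

Earlier lower bounds do not decide the matter. Those of Chen et al. (2016) and Diakonikolas et al. (2026) allow unrestricted contaminating distributions. Wang et al. instead assume that the true coefficient is an attracting fixed point of the population iteration, which removes the contamination bias. Andresen (2014) and Lin et al. (2024) exhibit dimension barriers for a single parameter, but for particular estimators.

In this paper, we show that (1.1) is necessary for HDS, that other procedures improve on it, and that none removes the dependence on $m$. Under the conditions of Section 3, and apart from cases of equality, the boundaries are as follows.

| Procedure and design | Condition for sure screening |
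|---|---|
| HDS | $a+\tau_3+2\tau_1<1$ |
| Best procedure, general features | $\max\{a+\tau_3,\ a+2\tau_1,\ \tau_3+2\tau_1\}<1$ |
| Best procedure, independent centered features and bounded density | $\max\{a+\tau_3,\ a+2\tau_1,\ \tau_3+4\tau_1/3\}<1$ |

Sufficiency in the first row is the result of Wang et al. We prove the other five assertions. The last row corresponds to the signal level $(m/n)^{3/4}$. The exponent $3/4$ is familiar from the remainder in linear expansions of nonsmooth estimators (Bahadur, 1966; Kiefer, 1967; He and Shao, 2000). Here it limits every procedure, even when the features are independent random signs.

Several ingredients have precedents. Our first algorithm combines the sample splitting of Balakrishnan et al. (2017) with level thresholding as in Ndaoud (2020). The lower bound for general features is related to those for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011), and it uses the lattice smoothing of Micciancio and Regev (2007). Hiding a fine pattern along an unknown direction, as we do for independent features, is a device from computational lower bounds (Diakonikolas et al., 2017; Bruna et al., 2021).

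Section 2 describes the model and the procedures. Section 3 states the theorems, and Section 4 constructs the examples behind the lower bounds. Section 5 lists the remaining questions. All proofs are in the supplementary material that follows it.

## 2. Methodology

### 2.1 Model and Problem Setup

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$ with conditional density
$$f(y|x)=\pi_1\phi(y-x^T\beta^*)+\pi_0f_0(y|x),\qquad \pi_0+\pi_1=1. \tag{2.1}$$
Here $\phi$ is the standard normal density and $f_0$ is an unknown conditional density. Let $\mathcal M$ be the support of $\beta^*$. Write $e=y-x^T\beta^*$ and $\Delta=\beta-\beta^*$, and let $\|\cdot\|$ be the Euclidean norm.

Fix $a,\tau_1,\tau_3\in(0,1)$ and $\tau_2>\tau_3/2-\tau_1$, and put
$$p=\lceil\exp(n^a)\rceil,\qquad m=\lceil n^{\tau_3}\rceil,\qquad b=n^{-\tau_1},\qquad \ell=\log n.$$

Let $\rho$ be the proportion of observations retained. Denote the $\rho$th quantile of $|y-x^T\beta|$ by $\nu(\beta)$, and set $\nu^*=\nu(\beta^*)$. Define $\psi_\nu(t)=tI(|t|\le\nu)$ and
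$$g(\beta|\beta')=E\big[x(y-x^T\beta)I\{|y-x^T\beta'|\le\nu(\beta')\}\big],\qquad g(\beta)=g(\beta|\beta).$$

Let $v_i$ indicate the $L=\lceil\rho n\rceil$ smallest absolute residuals at $\beta$. HDS seeks to minimize
$$\mathcal L(\beta)=n^{-1}\sum_i v_i(y_i-x_i^T\beta)^2\quad\text{subject to }\|\beta\|_0\le K. \tag{2.2}$$
The iteration analyzed by Wang et al. is
$$\beta^+=H(\beta+\gamma\hat g(\beta);K),\qquad \hat g(\beta)=n^{-1}\sum_i v_ix_i(y_i-x_i^T\beta). \tag{2.3}$$
The operator $H(\cdot;K)$ keeps the $K$ entries of largest magnitude. The step size $\gamma$ is specified in Section 3.

### 2.2 Thresholded Denoising-screening

The update (2.3) always fills $K$ positions, and the spare ones fit noise. Our first procedure avoids this. Put $T=\lceil\ell^2\rceil$ and form $2T$ disjoint batches of size $N=\lfloor n/(2T)\rfloor$. Fix $\rho'\in(\rho,\pi_1)$.

**Algorithm 1.** Start from $\beta^{(0)}$. For $t=1,\dots,T$, use batch $t$ as follows.

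1. Let $\hat\nu_t$ and $\hat\nu_t'$ be the $\lceil\rho N\rceil$th and $\lceil\rho'N\rceil$th smallest absolute residuals at $\beta^{(t-1)}$.
2. Compute $z=\beta^{(t-1)}+\gamma N^{-1}\sum_i x_i\psi_{\hat\nu_t}(y_i-x_i^T\beta^{(t-1)})$.
3. Set $\beta_j^{(t)}=z_jI(|z_j|>\lambda_t)$, where $\lambda_t=\hat\nu'_t\sqrt{\ell\log p/N}$.

Retain the indices of the $K$ largest $|\beta_j^{(T)}|$.

### 2.3 Screening by Local Search

The score of a relevant feature can vanish at an estimate although it is large nearby. Our second procedure examines a whole neighborhood. Let $S_0$ index the $m$ largest $|\beta^{(T)}_j|$. Let $\hat\beta$ be the restriction of $\beta^{(T)}$ to $S_0$, and put $\hat\nu=\hat\nu_T$ and $\bar r=\sqrt{m\ell/N}$.

**Algorithm 2.** For $t=1,\dots,T$, use batch $T+t$. Form $S_t$ by adding to $S_{t-1}$ every $j$ such that
$$\Big|N^{-1}\sum_i x_{ij}\psi_\nu(y_i-x_i^T\beta)\Big|\ge b/\ell$$
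for some $(\beta,\nu)$ satisfying
$$\operatorname{supp}(\beta)\subset S_{t-1},\qquad \|\beta-\hat\beta\|+|\nu-\hat\nu|\le\ell\bar r. \tag{2.4}$$
Retain $S_T$, truncated arbitrarily if it has more than $2m$ elements.

**Remark 1.** Algorithm 1 takes $O(np)$ operations. We make no claim that Algorithm 2 can be computed efficiently.

## 3. Theoretical Properties

We use the following conditions.

**C0** We have $g(\beta^*)=0$. A nonrandom $\beta^{(0)}$ is supplied, with $\|\beta^{(0)}-\beta^*\|\le R=\kappa\|\beta^*\|$.

**C1** We have $\|g(\beta)-g(\beta|\beta^*)\|\le C_1\|\Delta\|$ whenever $\|\Delta\|\le R$.

**C2** The eigenvalues of $\Sigma^*=E\{xx^TI(|e|\le\nu^*)\}$ lie in $[C_3,C_2]$.

**C3** We have $\|x\|_\infty\le d$.

**C4** We have $|\mathcal M|=m$, $\min_{j\in\mathcal M}|\beta_j^*|\ge b$ and $\|\beta^*\|\le n^{\tau_2}$.

**C5** The features are independent with mean zero, and $f(y|x)\le C_4$.

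Conditions C1–C4 are those of Wang et al., with a factor of two absorbed into the constants. Condition C0 expresses the limiting point and initial value assumptions of their Theorem 4. They also take the initial value to be sparse. Our upper bounds do not need this, and all our examples have it. The outlier-free strip in their Theorems 2 and 3 is not assumed in their Theorems 4 and 5, and we do not assume it either.

Throughout, the constants are fixed and satisfy $0<C_1<C_3\le C_2$, $0<\kappa<1$ and $\pi_0<\rho<\pi_1$. The last restriction is ours and serves to bound the trimming threshold. As in Wang et al., $\gamma=2/(C_2+C_3)$.

Let $\mathcal P_n$ be the class defined by (2.1) and C0–C4. Let $\mathcal P_n^{\rm ind}$ be the subclass satisfying C5. A procedure may be randomized, and may use $\beta^{(0)}$ and all constants and exponents.

For the lower bounds, call the constants *admissible* if
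$$C_3<1\le C_2,\qquad d\ge2,\qquad C_4\ge1,\qquad \pi_0>0,\qquad \rho\ge\rho_0,$$
where $\rho_0=\rho_0(C_1,C_3)<1$ is determined in the proofs. In particular, $C_1$, $\kappa$ and $\pi_0$ may be arbitrarily small.

We first consider HDS itself.

**Theorem 1.** *Let the constants be admissible with $C_2+C_3>2$. Suppose that $a+\tau_3<1<a+\tau_3+2\tau_1$ and $2m\le K=O(m)$. There are members of $\mathcal P_n$ with $1\in\mathcal M$ for which, with probability tending to one,*

*(i) every global solution of (2.2) omits feature 1;*

*(ii) the iteration (2.3), started at $\beta^*$, omits feature 1 at all steps $t\ge C\log n$, where $C$ does not depend on $\tau_2$.*

Thus neither better optimization nor a perfect initial value relaxes (1.1). For large $\tau_2$, part (ii) covers the iterations addressed by Theorem 5 of Wang et al. The next theorem concerns all procedures and also covers the case $a+\tau_3>1$.

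**Theorem 2.** *Let $\Gamma=\max\{a+\tau_3,\ a+2\tau_1,\ \tau_3+2\tau_1\}$.*

*(i) If $\Gamma<1$ and $K\ge m$, Algorithm 1 satisfies $\inf_{\mathcal P_n}P(\mathcal M\subset\hat{\mathcal M})\to1$.*

*(ii) Suppose that $\Gamma>1$ and the constants are admissible. For every fixed $D$, every procedure retaining at most $n^D$ features satisfies $\inf_{\mathcal P_n}P(\mathcal M\subset\hat{\mathcal M})\to0$.*

Theorem 2 replaces the sum of three terms in (1.1) by the three pairwise sums. The first two are the usual restrictions for clean data. The third is the price of contamination. It arises even for uncorrelated $\pm1$ features with $\Sigma^*=\rho I$. Independence lowers this price but does not remove it.

**Theorem 3.** *Let $\Gamma'=\max\{a+\tau_3,\ a+2\tau_1,\ \tau_3+4\tau_1/3\}$.*

*(i) If $\Gamma'<1$, Algorithm 2 retains at most $2m$ features and satisfies $\inf_{\mathcal P_n^{\rm ind}}P(\mathcal M\subset\hat{\mathcal M})\to1$.*

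*(ii) If $\Gamma'>1$ and the constants are admissible, every procedure retaining at most $\sqrt p$ features satisfies $\inf_{\mathcal P_n^{\rm ind}}P(\mathcal M\subset\hat{\mathcal M})\to0$.*

*(iii) If $3(1-\tau_3)/4<\tau_1\le1/2$ and the constants are admissible, every procedure retaining at most $K$ features satisfies*
$$\inf_{\mathcal P_n^{\rm ind}}P(\mathcal M\subset\hat{\mathcal M})\le K/p+o(1).$$

In the example proving (iii), all relevant features but one are known. No procedure finds the remaining one appreciably better than a random guess.

For a numerical comparison, take $a=0.1$ and $\tau_3=0.6$. The critical value of $\tau_1$ is $0.15$ for HDS, $0.2$ for the best procedure, and $0.3$ under C5. For clean Gaussian data it is $0.45$.

## 4. Least Favorable Examples

Let $Z$ be standard normal, define $\nu_0$ by $P(|Z|\le\nu_0)=\rho$, and put $\varepsilon=1-\rho$. A random sign is uniform on $\{-1,1\}$. Each example takes the form (2.1) after a constant rescaling, described in Lemma 2.

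### Example 1. Overfitting Widens the Strip

Let $\beta_1^*=\dots=\beta_m^*=b$ and $b_1=\sqrt2\,b$. Fix a sufficiently small $\alpha>0$, and define $\nu^*$ by
$$P(|Z-b_1|\le\nu^*)+(1-\alpha)P(|Z|\le\nu^*)+\alpha=2\rho .$$
Put $h_\nu(t)=E\psi_\nu(Z-t)$. There are two equally likely types of observation.

**Type A.** Here $x=(\sqrt2,0,\dots,0)^T$, and $y$ has density $\phi+k$, where
$$k(y)=\operatorname{sign}(y)\big\{-h_{\nu^*}(b_1)I(|y|\le1)-\alpha I(\nu^*+b_1<|y|\le\nu^*+b_2)\big\}.$$
The number $b_2>b_1$ is chosen so that $\int yk(y)\,dy=0$.

**Type B.** Here $x_1=0$, and the other features are independent random signs multiplied by $\sqrt2$. Independently of them, $e\sim(1-\alpha)N(0,1)+\alpha U(-\nu^*,\nu^*)$.

The strip at $\beta^*$ excludes the outer part of $k$, and feature 1 is visible. Overfitting on type B widens the strip until it contains the whole support of $k$. The effect of feature 1 then cancels exactly.

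### Example 2. Uncorrelated but Dependent Features

In this example and the next, $\tau_1\le1/2$, and the first $m-1$ features are called background features. Let $\beta^{(0)}$ equal $b\ell$ on them and zero elsewhere. For a vector $\theta$ supported on them, put
$$\tilde y=y-x^T\beta^{(0)},\qquad \beta^*=\beta^{(0)}+\theta+b_*\mathbf e_j. \tag{4.1}$$
Here $\mathbf e_j$ is a coordinate vector, $j\ge m$ is the hidden feature, and $b_*$ is given by Lemma 3.

We may take $D$ to be a positive integer. Fix an integer $D'>(D+1)/\tau_3$. Let $G$ be the largest power of two with $D'G\le m-1$, and let $V=\mathbb F_2^{\log_2G}$. Choose $J=n^{D+1}$ candidate features outside the background. Assign them distinct nonzero tuples $(\alpha_{j1},\dots,\alpha_{jD'})\in V^{D'}$.

Each observation has a label $B\sim\text{Bernoulli}(\varepsilon)$. If $B=0$, all features are independent random signs. If $B=1$, draw independent uniform levels $v_i\in V$ and random signs $s_i$, for $i\le D'$. Index $D'G$ of the background features by pairs $(i,\alpha)$ with $\alpha\in V$, and set
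$$x_{(i,\alpha)}=s_i(-1)^{\alpha\cdot v_i},\qquad x_{j'}=(-1)^{\sum_i\alpha_{j'i}\cdot v_i}\ \text{ for each candidate }j'.$$
All other features are independent random signs. Then $E(xx^T|B)=I$.

Let $\mathcal Z_j$ be the set of integer arrays $(z_{iv})$ with $z_{iv}\equiv\alpha_{ji}\cdot v\pmod 2$. Choose $\omega>0$ so that
$$\cos(\omega\nu_0)=-1,\qquad \varsigma^2:=\omega^2G/(\pi^2n)\in[2\ell,3\ell].$$
This is possible for large $n$. For $z\in\mathcal Z_j$, define $\theta$ on the $D'G$ indexed features by
$$\sum_\alpha(-1)^{\alpha\cdot v}\theta_{(i,\alpha)}=\pi z_{iv}/\omega ,$$
and let it vanish elsewhere. Given $(x,B)$, the density of $\tilde y$ is
$$\phi(\tilde y-x^T\theta)\{1+(\pi_0/4)B\sin(\omega\tilde y)\}. \tag{4.2}$$
The hidden index enters only through the parities of $z$, which the sample cannot resolve.

### Example 3. Independent Features

All features are independent random signs, and the background entries of $\theta$ lie in $[-n^{-1/2},n^{-1/2}]$. Fix $0<\eta<\tau_1-3(1-\tau_3)/4$ and an odd integer $M\ge2/\eta$.

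Let $\Lambda$ be the Legendre polynomial of degree $M$ on $[-1,1]$, extended by zero. It is bounded by one and orthogonal to all polynomials of lower degree. Since $M$ is odd, $\int_{-1}^0\Lambda\ne0$. Choose the sign of $\Lambda$ to make this integral positive. Put
$$r=\sqrt{m/n},\qquad w=rn^{-\eta},\qquad k(t)=\sqrt r\,\operatorname{sign}(t)\,\Lambda\{(|t|-\nu_0)/w\}.$$
Given $x$, the density of $\tilde y$ is
$$\phi(\tilde y-x^T\theta)+x_jk(\tilde y-x^T\theta). \tag{4.3}$$

The perturbation sits at the edge of the strip and creates a coefficient of order $\sqrt r\,w=(m/n)^{3/4}n^{-\eta}$. The sample carries only $O(m)$ units of information about $\theta$. We will show that the remaining uncertainty about $x^T\theta$ averages the perturbation away.

## 5. Concluding Remarks

The requirement $\sqrt{m\log p/n}$ has several sources. Overfitting causes the product of $m$ and $\log p$, and thresholding turns it into a sum. Dependence among the features can force the level $\sqrt{m/n}$. Under C5, uncertainty about the position of the strip still forces $(m/n)^{3/4}$.

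Our results identify exponents. They leave open the boundary cases, the subpolynomial factors, and lower bounds under heavy trimming. We also do not know whether a polynomial-time procedure can attain the boundary in Theorem 3.

## Supplementary Material

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $n$ is sufficiently large. For the lower bounds, $\rho_0$ is large enough that $2\rho_0-1\ge C_3$, Lemma 1 applies, and the elementary Gaussian inequalities below hold.

### S1. Auxiliary Lemmas

**Lemma 1.** *Suppose that $Exx^T=I$, and that*
$$E\{(x^Tv)^2I(A)\}\le\varepsilon+3P(A)^{1/2} \tag{S.1}$$
*for all unit vectors $v$ and events $A$. Suppose that the conditional density of $e$ given $x$ lies between $\phi(|t|+1)/2$ and $2\phi(|t|-1)$ for $|t|\ge1$. If $\varepsilon$ is sufficiently small in terms of $C_1$, the inequality in C1 holds for every $\beta\in\mathbb R^p$.*

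*Proof.* In this proof, $o(1)$ refers to $\varepsilon\to0$ and is uniform over the stated distributions. The density bounds give $\nu^*\sim\sqrt{2\log(1/\varepsilon)}$. Within distance two of $\pm\nu^*$, the conditional density therefore lies between numbers $f_-$ and $f_+$, both equal to $\varepsilon^{1+o(1)}$.

Put $u=x^T\Delta$, $\delta=\|\Delta\|$ and $\nu=\nu(\beta)$. Let $A$ be the symmetric difference of $\{|e-u|\le\nu\}$ and $\{|e|\le\nu^*\}$. Then $P(A)\le2\varepsilon$. It suffices to show that
$$E\{|x^Tv|\,|e-u|I(A)\}=o(1)\delta. \tag{S.2}$$

Suppose first that $\delta\ge\varepsilon^{0.6}$. We have
$$E\{e^2I(A)\}\le2\varepsilon\nu^{*2}+E\{e^2I(|e|>\nu^*)\}\le\varepsilon^{1+o(1)}.$$
By Cauchy–Schwarz and (S.1), the left side of (S.2) is at most $3\varepsilon^{1/4}(\varepsilon^{1/2+o(1)}+\delta)=o(1)\delta$.

Now suppose that $\delta<\varepsilon^{0.6}$. Since $P(|u|>1)\le\delta^2$,
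$$|P(|e-u|\le\nu^*)-\rho|\le2f_+\delta+\delta^2.$$
The density of $|e-u|$ is at least $f_-$ on $[\nu^*-1,\nu^*+1]$. Hence $|\nu-\nu^*|\le(2f_+\delta+\delta^2)/f_-<1$.

When $|u|\le1$, we have $P(A|x)\le2f_+(|u|+|\nu-\nu^*|)$, and $|e-u|\le\nu^*+1$ on $A$. This case contributes at most $2(\nu^*+1)f_+(\delta+|\nu-\nu^*|)=o(1)\delta$ to (S.2).

When $|u|>1$, we have $|e-u|\le(\nu^*+1)|u|$ on $A$. By (S.1), this case contributes at most $(\nu^*+1)(\varepsilon+3\delta)^{1/2}\delta=o(1)\delta$. ∎

All our designs satisfy (S.1) by Cauchy–Schwarz. Indeed, $E(x^Tv)^4$ is at most 3 for independent signs and at most 6 in Example 1. In Example 2, the observations with $B=1$ contribute at most $\varepsilon$.

**Lemma 2.** *Put $\sigma_0=1-\pi_0/4$. Suppose that $f(y|x)\ge\sigma_0\phi\{y-x^T\beta^*-s(x)\}$, where $\sup_x|s(x)|\to0$. Then (2.1) holds after $y$, $\beta^*$ and $\beta^{(0)}$ are divided by $\sigma_0$.*

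*Proof.* Let $\phi_{\sigma_0}$ be the $N(0,\sigma_0^2)$ density. Then
$$\sup_t\frac{\phi_{\sigma_0}(t)}{\phi(t-s)}=\sigma_0^{-1}\exp\Big\{\frac{s^2}{2(1-\sigma_0^2)}\Big\}.$$
Since $\sigma_0^2>\pi_1$, it follows that $f(y|x)\ge\pi_1\phi_{\sigma_0}(y-x^T\beta^*)$. The remainder defines $\pi_0f_0$. ∎

This rescaling preserves C0–C3 and C5, and commutes with HDS. It multiplies the coefficients by a constant greater than one. It therefore also preserves C4 in our examples, where $\|\beta^*\|=o(n^{\tau_2})$. We work on the original scale.

**Lemma 3.** *Consider (4.1) with $\tau_1\le1/2$, $\|\theta\|_\infty\le2\sqrt{\ell/n}$, and the design of Example 2 or 3. In Example 3, set $B=0$. Suppose that, given $B$, the variable $W=x_j(\tilde y-x^T\theta)$ is independent of $x$ and has density between $(1-\pi_0/4)\phi$ and $(1+\pi_0/4)\phi$. Suppose that its marginal density is $\phi+k$, where $k$ is odd and*
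$$b\le\bar b:=\int_{-\nu_0}^{\nu_0}tk(t)\,dt\le\sqrt{m/n}.$$
*Then, for some $b_*\in[\bar b,4\bar b]$, the rescaled model belongs to $\mathcal P_n$. Moreover, $\Sigma^*=\rho I$ and $f\le1$.*

*Proof.* For $0\le s\le1/2$, let $I_s$ be the interval centered at $s$ with mass $\rho$ under $\phi+k$. Since $k$ is odd, $I_0=[-\nu_0,\nu_0]$. Neither interval properly contains the other. In passing from $I_0$ to $I_s$, each endpoint therefore moves right by at most $2s$.

This transfers mass at most $4s\phi(\nu_0-1)$ to the right, over a distance at most $2\nu_0+1$. For large $\nu_0$, the first moment over the interval increases by between $0$ and $s/2$. With $\rho\ge3/4$, we obtain
$$\bar b-s\le\int_{I_s}(t-s)(\phi+k)(t)\,dt\le\bar b-s/4.$$
By continuity, the integral vanishes at some $s=b_*\in[\bar b,4\bar b]$.

Now $e=x_j(W-b_*)$. Conditional independence and $E(xx^T|B)=I$ give
$$g(\beta^*)=\mathbf e_jE\psi_{\nu^*}(W-b_*)=0,\qquad \Sigma^*=\rho I.$$
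Since $b_*\to0$, Lemmas 1 and 2 apply, and clearly $f\le1$. Finally, $\|\theta\|_\infty=o(b\ell)$ and $b\le b_*=O(\sqrt m\,b)$. Thus $\|\beta^*\|\sim\sqrt m\,b\ell$ and $\|\beta^*-\beta^{(0)}\|=o(\|\beta^*\|)$, which gives C0 and C4. ∎

**Lemma 4.** *Suppose that the constants are admissible and $\max\{a+\tau_3,a+2\tau_1\}>1$. Every procedure retaining $K\le\sqrt p$ features satisfies $\inf_{\mathcal P_n^{\rm ind}}P(\mathcal M\subset\hat{\mathcal M})\to0$.*

*Proof.* This is the standard Fano argument. Take independent sign features and $e\sim N(0,1)$. Put $m_0=\lfloor\kappa^2m\rfloor$, and let $\beta^{(0)}$ equal $b$ on the first $m-m_0$ coordinates and zero elsewhere. Form $m_0$ disjoint blocks of other coordinates, each of size $J_0=\lfloor(p-m)/m_0\rfloor$. Obtain $\beta^*$ by adding a coefficient $b$ at an independent uniform position in each block. By Lemma 1, these models belong to $\mathcal P_n^{\rm ind}$.

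The mutual information between $\beta^*$ and the sample is at most $(n/2)\log(1+m_0b^2)$. A fixed list succeeds with probability at most $(K/J_0)^{m_0}$. The average success probability is therefore at most
$$\frac{(n/2)\log(1+m_0b^2)+\log2}{m_0\log(J_0/K)}\le Cn^{-a}\min\{nb^2,\ n\ell/m\}+o(1)\to0.\qquad∎$$

### S2. Proof of Theorem 1

We use Example 1 with $\beta^{(0)}=\beta^*$. For small $\alpha$, we have $|\nu^*-\nu_0|\le1/4$. Also $h_\nu(0)=0$, and for $|t|\le1/2$ and $|\nu-\nu_0|\le1/2$,
$$h_\nu'(t)=-P(|Z-t|\le\nu)+\nu\{\phi(t+\nu)+\phi(t-\nu)\}\in[-1,-1/2]. \tag{S.3}$$
It follows that $b_2=O(b)$ and $\int|k|=O(b)$.

The interval $[b_1-\nu^*,b_1+\nu^*]$ contains the inner part of $k$ and excludes the outer part. Hence $\nu^*$ is the $\rho$th quantile of $|e|$. The inner part contributes $-h_{\nu^*}(b_1)$ to the type A mean of $\psi_{\nu^*}(e)$, so this mean is zero. The type B mean is zero by symmetry, and thus $g(\beta^*)=0$.

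The matrix $\Sigma^*$ is diagonal with entries in $[2\rho-1,1]$. Lemmas 1 and 2 apply for small $\alpha$. The rescaled model therefore belongs to $\mathcal P_n$.

Put $\lambda=\sqrt{\log p/n}$ and $r_K=\sqrt K\lambda$. Then $r_K\to0$ and $b=o(r_K)$. The statements below hold simultaneously with probability tending to one, uniformly over the indicated $\beta$.

Let $F_\beta$ and $\hat F_\beta$ be the population and empirical distribution functions of $|y-x^T\beta|$. Let $\hat\nu(\beta)$ be the $L$th smallest absolute residual. Consider strips with $K$-sparse $\beta$, differences of two such strips, and their intersections with type B. The logarithm of the shatter coefficient of this class is $O(K\log p)$. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) give, for all these sets,
$$|P_n(A)-P(A)|\le C\{r_K\sqrt{P(A)}+r_K^2\}, \tag{S.4}$$
where $P_n$ is the empirical measure.

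**Step 1: localization.** Let $\mathcal S=\{\beta:\|\beta\|_0\le K,\ \mathcal L(\beta)\le\mathcal L(\beta^*)\}$. Up to $O(b)$ in total variation, the law of $e$ given $x$ is a mixture of symmetric unimodal laws with standard normal weight at least $1-\alpha$. Hence, for all $t\ge0$,
$$F_\beta(t)\le F_{\beta^*}(t)-(1-\alpha)\{P(|Z|\le t)-P(|Z-x^T\Delta|\le t)\}+O(b).$$
The expression in braces is nonnegative. The Paley–Zygmund inequality gives $P(|x^T\Delta|\ge\|\Delta\|/2)\ge3/32$. If $\|\Delta\|$ exceeds a fixed positive constant, the expression is therefore bounded away from zero for $t\in[1/2,1]$.

Now use (S.4) and the identity
$$\mathcal L(\beta)=\int_0^\infty2t\{L/n-\hat F_\beta(t)\}_+\,dt.$$
At $\beta^*$, the integrand is positive on $[1/2,1]$ and zero beyond $\nu^*+1$. Thus no such $\beta$ belongs to $\mathcal S$. Consequently, $\|\Delta\|=o(1)$ and $\hat\nu(\beta)=\nu^*+o(1)$ on $\mathcal S$.

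**Step 2: descent.** The design is isotropic and sub-Gaussian. By Vershynin (2018, Theorem 4.6.1) and a union bound, $n^{-1}\sum_i(x_i^Tv)^2\le(1+o(1))\|v\|^2$ for all $2K$-sparse $v$. The definition of $H$ gives $\|\beta^+-\beta\|^2\le2\gamma\hat g(\beta)^T(\beta^+-\beta)$. Keeping the old weights gives an upper bound on the new loss, so
$$\mathcal L(\beta^+)\le\mathcal L(\beta)-\{\gamma^{-1}-1-o(1)\}\|\beta^+-\beta\|^2.$$
Since $\gamma<1$, the iteration preserves $\mathcal S$, and every global solution is a fixed point.

**Step 3: overfitting.** For $\beta\in\mathcal S$, let $w$ have entries $v_i(y_i-x_i^T\beta)$ over the type B observations. A positive proportion of these residuals have magnitude in $(1/2,1]$, by (S.4). Thus $\|w\|_\infty\le C$ and $\|w\|^2\ge cn$.

We treat all such vectors at once by a net argument, as in Litvak et al. (2005). For independent signs $s_i$, Ledoux and Talagrand (1991, Section 4.1) give
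$$P\Big(\sum_i s_iw_i>t\Big)\ge\exp(-Ct^2/\|w\|^2)\quad\text{if}\quad C\|w\|\le t\le\frac{\|w\|^2}{C\|w\|_\infty}.$$
For $t=c\sqrt{n\log p}$ with small $c$, this probability is at least $p^{-1/2}$. Condition on the types and fix $w$. The probability that fewer than $2K$ columns have inner product with $w$ above this level is at most $\exp(-c\sqrt p)$. A $1/n$-net of the vectors $w$ in the supremum norm has $\exp\{O(n\ell)\}$ elements. A union bound therefore covers all $w$, after reducing $c$.

Hence at least $K$ coordinates outside the support of $\beta$ satisfy $|\hat g_j(\beta)|\ge c\lambda$. It follows that
$$\beta^+\text{ has }K\text{ nonzero entries, each of magnitude at least }c\lambda. \tag{S.5}$$
Since $K\ge2m$, we also have $\|\beta^+-\beta^*\|\ge cr_K$.

**Step 4: widening of the strip.** Let $\beta\in\mathcal S$ satisfy $\delta=\|\Delta\|\ge cr_K$ and $|\Delta_1|=o(r_K)$. Put $\nu=\nu^*+\zeta\delta$, with $0<\zeta\le1/4$. We compare $F_\beta(\nu)$ with $F_{\beta^*}(\nu^*)=\rho$.

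Type A and the normal part of type B gain mass at most $C(\zeta\delta+|\Delta_1|)$. On type B, Paley–Zygmund gives $|x^T\Delta|\ge\delta/2$ with probability at least $3/16$. The uniform part thus loses mass at least $c\delta$, where $c$ does not depend on $\zeta$. For a small constant $\zeta$, we get $F_\beta(\nu)\le\rho-c\delta$.

The two strips have a symmetric difference of probability $O(\delta)$. By (S.4),
$$\hat F_\beta(\nu)\le\rho-c\delta+|\hat F_{\beta^*}(\nu^*)-\rho|+C(r_K\sqrt\delta+r_K^2)<\rho .$$
Therefore
$$\hat\nu(\beta)\ge\nu^*+cr_K. \tag{S.6}$$

**Step 5: loss of feature 1.** Only type A contributes to $\hat g_1$, and at most two of its absolute residuals equal $\hat\nu=\hat\nu(\beta)$. The functions $\psi_{\hat\nu}$ have bounded total variation, and $n^{-1/2}=o(\lambda)$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, on $\mathcal S$,
$$\sqrt2\,\hat g_1(\beta)=h_{\hat\nu}(\sqrt2\beta_1)+\int\psi_{\hat\nu}(y-\sqrt2\beta_1)k(y)\,dy+o(\lambda).$$
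By (S.3),
$$|\beta_1^+|\le(1-\gamma/2)|\beta_1|+Cb+o(\lambda). \tag{S.7}$$
Thus $|\beta_1|=o(r_K)$ at every iterate started from $\beta^*$, and at every fixed point in $\mathcal S$.

Steps 3 and 4 show that (S.6) holds at these fixed points and at all iterates with $t\ge1$. The strip then contains the support of $k$. Since $\int k=\int yk=0$, the integral above vanishes, and the term $Cb$ can be deleted from (S.7).

Hence $|\beta_1|=o(\lambda)$ at every fixed point in $\mathcal S$ and after $C\log n$ iterations. By (S.5), this forces $\beta_1=0$. ∎

### S3. Proof of Theorem 2

**Part (i).** Assuming only $a+\tau_3<1$ and $a+2\tau_1<1$, we show that
$$\|\beta^{(t)}-\beta^*\|\le C\bar r\qquad(t=T-1,\ T) \tag{S.8}$$
with probability tending to one, uniformly over $\mathcal P_n$.

By (2.1), $P(|e|\le\nu^*\mid x)\ge\pi_1P(|Z|\le\nu^*)\ge\rho-\pi_0$. Condition C2 therefore implies $Exx^T\preceq CI$. Also $g(\beta|\beta^*)=-\Sigma^*\Delta$. For $\|\Delta\|\le R$, Conditions C1 and C2 give
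$$\|\Delta+\gamma g(\beta)\|\le\varrho\|\Delta\|,\qquad \varrho=1-\frac{2(C_3-C_1)}{C_2+C_3}<1. \tag{S.9}$$
Put $\delta=(1-\varrho)/2$ and fix $q\in(\varrho/(1-\delta),1)$.

Condition on the earlier batches, and suppose that $\beta=\beta^{(t-1)}$ satisfies $\|\Delta\|\le R$. By Chebyshev's inequality on the clean component,
$$P\{|y-x^T\beta|\le C(1+\|\Delta\|)\}\ge(\rho'+\pi_1)/2.$$
Hence, except with probability $2e^{-cN}$,
$$\max\{\nu(\beta),\hat\nu_t\}\le\hat\nu'_t\le C(1+\|\Delta\|).$$

Write $z=\beta^*+w+\xi$, where $w=\Delta+\gamma g(\beta)$. The sets of observations retained at levels $\nu(\beta)$ and $\hat\nu_t$ are nested. They differ in at most $N|U_0|+1$ observations, where $U_0$ is the batch frequency of $\{|y-x^T\beta|\le\nu(\beta)\}$ minus $\rho$. Therefore
$$|\xi_j|\le\gamma d\,\hat\nu_t'(|U_j|+|U_0|+1/N),$$
where $U_j$ is the centered batch mean of $x_j\psi_{\nu(\beta)}(y-x^T\beta)/\{d\nu(\beta)\}$. Hoeffding's inequality gives, except with probability $O(1/n)$,
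$$\|\xi\|_\infty\le C\hat\nu_t'\sqrt{\log p/N}\le\delta\lambda_t,\qquad \|\xi_{\mathcal M}\|\le C\hat\nu_t'\bar r .$$

There are three sources of error after thresholding:

- A retained irrelevant coordinate satisfies $(1-\delta)|z_j|\le|w_j|$.
- A retained relevant coordinate has error $|w_j+\xi_j|$.
- A deleted relevant coordinate satisfies $(1-\delta)|\beta_j^*|\le|w_j+\xi_j|+(\lambda_t-\delta b)_+$.

Together with (S.9), these give
$$(1-\delta)\|\beta^{(t)}-\beta^*\|\le\varrho\|\Delta\|+\|\xi_{\mathcal M}\|+\sqrt m(\lambda_t-\delta b)_+ .$$
Since $a+2\tau_1<1$, the last term is at most $C\|\Delta\|\sqrt{m\ell\log p/N}$. This is $o(1)\|\Delta\|$ because $a+\tau_3<1$. Thus
$$\|\beta^{(t)}-\beta^*\|\le q\|\Delta\|+C\bar r.$$

We have $R\ge\kappa\sqrt m\,b$, so $\bar r=o(R)$ and the iterates remain in the ball. The total failure probability is $O(T/n)$. Since $q^{T-1}R=o(\bar r)$, (S.8) follows.

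If also $\tau_3+2\tau_1<1$, then $\bar r=o(b)$. The $m$ largest entries of $\beta^{(T)}$ in magnitude are then exactly the relevant ones.

**Part (ii).** By Lemma 4, we may assume that $\tau_1<1/2$ and $\tau_3+2\tau_1>1$. Use Example 2.

When $B=1$, we have $\omega x^T\theta=\pi\sum_is_iz_{iv_i}$. For $z\in\mathcal Z_j$, the cosine of this multiple of $\pi$ is $x_j$. Hence $\sin(\omega\tilde y)=\sin(\omega W)$, where $W=x_j(\tilde y-x^T\theta)$. Thus (4.2) is a density, and $W$ is independent of $x$ given $B$.

In Lemma 3 we have $k(t)=\varepsilon(\pi_0/4)\phi(t)\sin(\omega t)$. Integration by parts gives
$$\bar b=\frac{\varepsilon\pi_0\nu_0\phi(\nu_0)}{2\omega}+O(\omega^{-2})\asymp\sqrt{\frac m{n\ell}}\gg b .$$
The lemma therefore applies whenever $\|\theta\|_\infty\le2\sqrt{\ell/n}$.

Let $A$ be positive definite with $A\preceq3\varsigma^{-2}I$, and let $h$ be any real vector. Each $\mathcal Z_j$ is a coset of $2\mathbb Z^{D'G}$. Poisson summation gives
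$$\sum_{z\in\mathcal Z_j}e^{-z^TAz/2+h^Tz}=(1+\vartheta)\,2^{-D'G}\int e^{-z^TAz/2+h^Tz}\,dz, \tag{S.10}$$
where, uniformly in $j$, $A$ and $h$,
$$|\vartheta|\le\sum_{0\ne u\in\mathbb Z^{D'G}}e^{-\pi^2u^TA^{-1}u/2}\le(1+3n^{-3})^m-1=o(1).$$

Choose $j$ uniformly among the candidates. Given $j$, choose $z\in\mathcal Z_j$ with probability proportional to $\exp\{-\|z\|^2/(2\varsigma^2)\}$. Orthogonality of the characters gives $n\|\theta\|^2=\|z\|^2/\varsigma^2$. By (S.10), $Ee^{s\theta_l}\le2e^{s^2/(2n)}$ for every $s$ and $l$. Thus $\|\theta\|_\infty\le2\sqrt{\ell/n}$ with prior probability $1-O(1/n)$.

Reveal the labels to the procedure. Let $X$ be the $n\times D'G$ matrix of indexed background features. Its rows are independent and isotropic, with squared norm at most $m$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $X^TX\preceq2nI$, except with probability at most $m\exp(-cn/m)$.

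By (4.2), the likelihood is $\exp\{-\sum_i(\tilde y_i-x_i^T\theta)^2/2\}$ times a factor free of $(j,z)$. On the preceding event, the quadratic form in prior times likelihood has matrix at most $3\varsigma^{-2}I$ in the variable $z$. Neither this matrix nor the linear term depends on $j$.

Apply (S.10) both to this product and to the prior normalizing constant. Every candidate then has posterior probability $(1+o(1))/J$. The average success probability is at most $(1+o(1))n^D/J+o(1)$, which tends to zero. Since the prior gives probability $1-o(1)$ to $\mathcal P_n$, part (ii) follows. ∎

### S4. Proof of Theorem 3

**Part (i).** By (S.8), $\|\hat\beta-\beta^*\|\le2\|\beta^{(T)}-\beta^*\|\le C\bar r$. The bounded density gives $\sup_t|F_\beta(t)-F_{\beta^*}(t)|\le C\|\Delta\|$. The density of $|e|$ is at least $2\pi_1\phi$, and $c\le\nu^*\le C$. Hence $|\nu(\beta)-\nu^*|\le C\|\Delta\|$ for small $\Delta$. The Dvoretzky–Kiefer–Wolfowitz inequality on batch $T$ likewise gives $|\hat\nu-\nu^*|\le C\bar r$, with probability tending to one.

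Consider round $t$ and condition on the earlier batches. Write $S=S_{t-1}$, and assume inductively that $|S|\le2m$. Put $G_j(\beta,\nu)=E\{x_j\psi_\nu(y-x^T\beta)\}$. For bounded $\nu$ and $\nu'$, we will use
$$|\psi_\nu(s-u)-\psi_{\nu'}(s)|\le|u|I(|s|\le\nu')+CI\big(\big||s|-\nu'\big|\le|u|+|\nu-\nu'|\big). \tag{S.11}$$

*Sampling error.* Fix $j$, and consider the functions
$$x_j\{\psi_\nu(y-x^T\beta)-\psi_{\hat\nu}(y-x^T\hat\beta)\}$$
with $(\beta,\nu)$ in (2.4). They are uniformly bounded. By (S.11) and C5, their variances are at most $C\ell\bar r$. The subgraph of $\psi_\nu(y-x^T\beta)$ is a fixed Boolean combination of half-spaces in dimension $O(m)$. The class therefore has uniform $L_2$ covering numbers at most $(C/s)^{Cm}$ at radius $s$.

Talagrand's inequality and the expectation bound for such classes (Giné and Guillou, 2001, Section 2) bound the uniform sampling error by
$$C\Big\{\sqrt{\frac{\ell\bar r(m\ell+\log p)}N}+\frac{m\ell+\log p}N\Big\},$$
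except with probability $p^{-2}$. Hoeffding's inequality handles the subtracted function. Simultaneously for all $j$ and all $(\beta,\nu)$ in (2.4), the statistic in Algorithm 2 thus differs from $|G_j(\beta,\nu)|$ by at most
$$\ell^{C}\{(m/n)^{3/4}+\sqrt{\log p/n}\}\le b/(2\ell), \tag{S.12}$$
except with probability $O(1/p)$.

*Few features are added.* For $j\notin S$, define
$$f_j(s,x_S)=E\{x_jf(s+x^T\hat\beta\,|\,x)\mid x_S\}.$$
Given $x_S$, the remaining features are orthogonal. Bessel's inequality yields $\sum_{j\notin S}f_j(s,x_S)^2\le d^2C_4^2$.

For each $\beta$ in (2.4), the variable $u=x^T(\beta-\hat\beta)$ depends only on $x_S$. By Hoeffding's inequality, $P(|u|>\ell^2\bar r)\le2e^{-c\ell^2}$. Condition on $x_S$ and apply (S.11) to obtain
$$|G_j(\beta,\nu)-G_j(\hat\beta,\hat\nu)|\le B_j+Ce^{-c\ell^2},\qquad B_j=E\int\Psi(s)|f_j(s,x_S)|\,ds,$$
where
$$\Psi(s)=\ell^2\bar r\,I(|s|\le\hat\nu)+CI\big(\big||s|-\hat\nu\big|\le2\ell^2\bar r\big).$$
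The numbers $B_j$ do not depend on $(\beta,\nu)$. Minkowski's inequality gives $(\sum_{j\notin S}B_j^2)^{1/2}\le dC_4\int\Psi\le C\ell^2\bar r$.

Next, (S.11) and the bounded density give
$$\big|E\{\psi_{\hat\nu}(y-x^T\hat\beta)-\psi_{\nu^*}(e)\mid x\}\big|\le C\{|x^T(\hat\beta-\beta^*)|+|\hat\nu-\nu^*|\}.$$
Since $g(\beta^*)=0$ and $Exx^T\preceq CI$, it follows that $\sum_jG_j(\hat\beta,\hat\nu)^2\le C\bar r^2$.

By (S.12), each added feature has $|G_j(\hat\beta,\hat\nu)|+B_j\ge b/(3\ell)$. Their number is at most $C\ell^6\bar r^2/b^2$, which is $o(m/T)$ because $\tau_1<1/2$. This proves $|S_t|\le2m$ in all rounds.

*All relevant features are added.* Let $\beta$ be the restriction of $\beta^*$ to $S$. Then $\|\Delta\|=\|\beta^*_{S^c}\|\le\|\hat\beta-\beta^*\|\le C\bar r$, so $(\beta,\nu(\beta))$ satisfies (2.4).

If $j\in\mathcal M\setminus S_t$, then (S.12) gives $|g_j(\beta)|\le2b/\ell$. Hence $(1-\delta)|\beta_j^*|\le|\Delta_j+\gamma g_j(\beta)|$, with $\delta$ as in S3. By (S.9),
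$$\|\beta^*_{S_t^c}\|\le q\|\beta^*_{S_{t-1}^c}\|.$$
After $T$ rounds, this norm is smaller than $b$ and must be zero.

**Part (iii).** In Example 3, $W=x_j(\tilde y-x^T\theta)$ is independent of $x$ and has density $\phi+k$. We have $\sup|k/\phi|\to0$ and
$$\bar b=2\sqrt r\,w\int_{-1}^0(\nu_0+ws)\Lambda(s)\,ds\asymp r^{3/2}n^{-\eta}\gg b.$$
By Lemma 3, all these models belong to $\mathcal P_n^{\rm ind}$ after rescaling.

Give the background entries of $\theta$ independent uniform priors on $[-n^{-1/2},n^{-1/2}]$. Let $\bar P_j$ be the resulting law of the sample when $j$ is hidden. Let $\bar P_0$ be the corresponding law with $k=0$. We prove that
$$\mathrm{TV}(\bar P_j,\bar P_0)=O(n^{-1/2})\quad\text{uniformly in }j. \tag{S.13}$$
This suffices, because the average of $\bar P_0(j\in\hat{\mathcal M})$ over $j\ge m$ is at most $K/(p-m+1)$.

*Reduction to one observation.* After column $j$ is deleted, the two laws coincide. Under $\bar P_0$, that column consists of fresh independent signs. Couple its entries successively. Jensen's inequality and exchangeability give
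$$\mathrm{TV}(\bar P_j,\bar P_0)\le\frac n2\,E\big|E(x_{nj}\mid\text{all other data})\big|,$$
with expectations under $\bar P_j$.

Let $\Pi$ be the posterior of $\theta$ given the first $n-1$ observations. By (4.3), the last expectation equals
$$E\int\Big|\int k(y-x^T\theta)\,\Pi(d\theta)\Big|\,dy,$$
where $x$ is a sign vector independent of $\Pi$. The inner integral vanishes outside an interval of length $n$. Cauchy–Schwarz and Plancherel's identity give
$$\mathrm{TV}(\bar P_j,\bar P_0)^2\le n^3\int|\hat k(\xi)|^2\chi(\xi)\,d\xi, \tag{S.14}$$
where $\hat k$ is the Fourier transform of $k$ and
$$\chi(\xi)=E\Big|\int e^{\mathrm i\xi x^T\theta}\,\Pi(d\theta)\Big|^2=E\prod_{l<m}\cos\{\xi(\theta_l-\theta_l')\}.$$
In the last expression, $\theta$ is the true parameter and $\theta'$ is a conditionally independent draw from $\Pi$.

*Low frequencies.* The vanishing moments of $\Lambda$ give $|\hat k(\xi)|\le4\sqrt r\,w|w\xi|^M$. Since $\chi\le1$, the range $|\xi|\le\ell/r$ contributes at most $C(\ell n^{-\eta})^{2M+1}=O(n^{-4})$ to the integral in (S.14).

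*High frequencies.* Fix $|\xi|>\ell/r$, and consider the event
$$\mathcal E=\Big\{\sum_{l<m}\sin^2\{\xi(\theta_l-\theta_l')\}\le8\ell\Big\}.$$
Outside $\mathcal E$, the product of cosines has magnitude at most $n^{-4}$. On $\mathcal E$, at least half of the sines have magnitude at most $\iota=4\sqrt{\ell/(m-1)}$.

Define a comparison law $Q$ as follows. Draw $\theta$ from its prior. Independently, draw $n-1$ observations with sign features and an independent $\tilde y\sim N(0,1)$. Generate $\theta'$ from these observations by the same kernel $\Pi$ as before.

Under $Q$, the vectors $\theta$ and $\theta'$ are independent. Given $\theta'$, the sines are independent, and each has magnitude at most $\iota$ with probability at most
$$C\iota(1+\sqrt n/|\xi|)\le C\ell^{-1/2}.$$
Therefore $Q(\mathcal E)\le2^m(C\ell^{-1/2})^{(m-1)/2}$.

It remains to change measure. Fix $\theta$ and put $u=x^T\theta$. We have $\int k^2\le4r^2$ and $\|\theta\|^2\le r^2$. The likelihood ratio of one observation has second moment
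$$E\int\frac{\phi(y-u)^2+k(y-u)^2}{\phi(y)}\,dy\le(1+Cr^2)Ee^{u^2}\le\frac{1+Cr^2}{\sqrt{1-2r^2}}$$
under $Q$. The cross term vanishes on averaging over $x_j$. The full likelihood ratio thus has second moment at most $e^{Cnr^2}=e^{Cm}$. By Cauchy–Schwarz,
$$P(\mathcal E)\le\{e^{Cm}Q(\mathcal E)\}^{1/2}\le e^{-m}.$$

Hence $\chi(\xi)\le2n^{-4}$ throughout the high-frequency range. Since $\int|\hat k|^2=O(1)$, the integral in (S.14) is $O(n^{-4})$. This proves (S.13) and part (iii).

**Part (ii).** If $\max\{a+\tau_3,a+2\tau_1\}>1$, apply Lemma 4. Otherwise $\tau_1<1/2$ and $\tau_3+4\tau_1/3>1$, and part (iii) applies. ∎

## References

Alfons, A., C. Croux, and S. Gelper (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. *Ann. Appl. Statist. 7*, 226–248.

Andresen, A. (2014). A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709.

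Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist. 37*, 577–580.

Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist. 45*, 77–120.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat. 9*, 323–375.

Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021). Continuous LWE. *Proceedings of STOC*.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist. 39*, 1012–1041.

Chen, M., C. Gao, and Z. Ren (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Statist. 10*, 3752–3774.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

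Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B 70*, 849–911.

Giné, E. and A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist. 37*, 503–522.

He, X. and Q.-M. Shao (2000). On parameters of increasing dimensions. *J. Multivariate Anal. 73*, 120–135.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist. 38*, 1323–1342.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*, 221–253.

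Lin, L., F. Su, W. Mou, P. Ding, and M. J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Litvak, A. E., A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math. 195*, 491–523.

Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput. 37*, 267–302.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc. 79*, 871–880.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math. 12*, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

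Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory 55*, 5728–5741.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. doi:10.5705/ss.202024.0248.
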